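\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Is}{\mathsf{I}}
\newcommand{\es}{\mathsf{e}}
\newcommand{\Ks}{\mathsf{K}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\yv}{\mathbf{y}}
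\newcommand{\zv}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Support Recovery with Optimally Precoded\\ Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bernoulli-Gaussian vector of sparsity $q$ is multiplied by a power-constrained precoding matrix and by a Haar unitary matrix, sampled at random with rate $p$, and observed in Gaussian noise. We find the largest mutual information rate between the support and the observations, over all precoders, for every sampling rate and signal-to-noise ratio (SNR). It has a single-letter expression and is attained by a diagonal precoder. The converse rests on a finite-dimensional inequality: for support recovery, every matrix is dominated by a bank of scalar channels whose gains follow the mean spectrum of its random column submatrices. The resulting designs are nearly optimal among all sensing matrices. With $10\%$ more samples and $10$ dB more power, they convey at least as much information about the support as any matrix of any size. A similar comparison holds for the error rate. We also determine the exact high-SNR exponents near the critical rate. At $p=q$, where free matrices without precoding have an error floor, the optimal error rate is $\mathsf{SNR}^{-\beta/(1+\beta)+o(1)}$, where $\beta$ solves a scalar Mellin equation. A polynomial-time estimator attains this exponent.
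\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Support Recovery, Linear Precoding, Power Allocation, Random Matrices.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Model Setup}

We study the complex $n$-dimensional channel
\begin{equation}\label{model}
\yv=\Am\Um\Tm\vv+\zv,
\end{equation}
where:
\begin{itemize}
\item $v_i=x_ib_i$, with iid $x_i\sim\CN(0,1)$ and iid Bernoulli-$q$ variables $b_i$, $0<q\le\frac12$;
\item the \emph{precoder} $\Tm$ is any deterministic $n\times n$ matrix with $\tr\Tm^\dagger\Tm\le n\Pc$;
\item $\Um$ is a Haar-distributed unitary matrix;
\item $\Am$ is diagonal with iid Bernoulli-$p$ entries, $0<p<1$;
\item $\zv\sim\CN(\mathbf 0,\Id)$.
\end{itemize}
The random objects are independent, and the estimator knows $\Am$, $\Um$ and $\Tm$. The SNR is $q\Pc$. The choice $\Tm=\sqrt{\Pc}\,\Id$ gives the Haar model of Tulino, Caire, Verd\'u and Shamai \cite{TCVS}.

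Our goal is to optimize the two figures of merit of \cite{TCVS}, the mutual information rate and the support recovery error rate:
\begin{align}
\Ic^*(p,\Pc)&=\lim_{n\to\infty}\sup_{\Tm}\frac1n I(\bv;\yv|\Am,\Um),\label{Istar}\\
D^*(p,\Pc)&=\limsup_{n\to\infty}\inf_{\Tm,\widehat\bv}\frac1n\sum_{i=1}^n\PP[\widehat b_i\neq b_i].
\end{align}
Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary relative entropy. The smallest equivocation rate is $\Ec^*=h(q)-\Ic^*$. Fano's inequality gives $\Ec^*\le h(D^*)$.

The answers involve the scalar channel $Y=\sqrt s\,v_1+z_1$. Let $\Hs(s)=H(b_1|Y)$, let $\es(s)$ be the least probability of error in guessing $b_1$ from $Y$, and let
\begin{equation}\label{scalarI}
\Is(s)=I(v_1;Y)=q\log(1+s)+h(q)-\Hs(s).
\end{equation}

\subsection{Existing results}

The analysis in \cite{TCVS} was motivated by the question of how much can be gained by leaving the class of iid sensing matrices. For free matrices it found the same threshold $p=q$ as in the iid case \cite{WV}, and it found that this threshold is very expensive to approach. At $p=q$ the error rate is bounded away from zero at every SNR \cite[Theorem 6]{TCVS}. For $q=0.2$ and $p=0.205$, an upper bound on the mutual information reaches $h(q)$ only at about $340$ dB \cite[Section III-D]{TCVS}. For real iid matrices, Reeves and Gastpar \cite{RG1,RG2} proved that the excess rate $p-q$ must be of order $1/\log\mathsf{SNR}$. They also showed that iid matrices can be strictly suboptimal, and they gave converse bounds for arbitrary matrices. The sampling rate required by the latter bounds tends to zero as the SNR grows.

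Maximizing mutual information over a matrix is a nonconvex problem when the input is not Gaussian. Stationarity conditions and numerical methods are given in \cite{PRV,Carson}. For discrete inputs the optimal precoder need not be diagonal, even over parallel channels \cite{PRV}.

Unequal column powers are a familiar device. They appear in the replica analysis of CDMA \cite{GV}, and they are used to help iterative decoders in multiuser detection \cite{CMT}, in sparse superposition codes \cite{JB} and in random access \cite{FJC}. In compressed sensing they have been used for signals of nonuniform sparsity \cite{ZD}. Spatial coupling is another way to bring iterative estimation down to the rate $q$ \cite{DJM}. Our designs borrow the idea of power allocation from these works. The contributions here are its exact optimality among all precoders, its near-optimality among all matrices, and the exact exponents, all at fixed sparsity.

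We need the replica prediction of \cite[Claim 1]{TCVS} for Haar matrices, with unequal powers. The proofs in \cite{BMMK,LFSW} concern other ensembles or a high-temperature regime. We therefore include a proof, which follows the Hamilton--Jacobi approach of \cite{Mourrat}. It serves only as a tool.

\subsection{Organization}

Section \ref{sec:mi} gives the spectral inequality and the formula for $\Ic^*$. Section \ref{sec:all} compares the optimal designs with arbitrary sensing matrices. Section \ref{sec:high} finds the high-SNR exponents and shows that approximate message passing (AMP) attains them. The longer proofs are in the Appendices.

\section{Mutual information rate}\label{sec:mi}

\subsection{A spectral bound for every matrix}

Let $\Gm$ be a matrix with $n$ columns. Let $S$ be the support of $\bv$, and let $\Gm_S$ consist of the columns indexed by $S$. Define a probability measure $\nu_\Gm$ on $[0,\infty)$ by
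\begin{equation}
\int f\,d\nu_\Gm=\frac1{qn}\,\EE\big[\tr f(\Gm_S^\dagger\Gm_S)\big].
\end{equation}
It has finite support and mean $\frac1n\tr\Gm^\dagger\Gm$.

\begin{theorem}\label{th:spectral}
For every $\Gm$ and every estimator based on $\yv=\Gm\vv+\zv$,
\begin{equation}\label{spectral1}
\frac1nH(\bv|\yv)\ge\int\Hs\,d\nu_\Gm,\qquad
\frac1n\sum_{i=1}^n\PP[\widehat b_i\ne b_i]\ge\int\es\,d\nu_\Gm .
\end{equation}
Moreover,
\begin{equation}\label{spectral2}
\frac1nI(\vv;\yv|\bv)=q\int\log(1+s)\,d\nu_\Gm(s),\qquad
\frac1nI(\vv;\yv)\le\int\Is\,d\nu_\Gm .
\end{equation}
\end{theorem}

\begin{IEEEproof}See Appendix \ref{app:spectral}.\end{IEEEproof}

Thus parallel scalar channels with power gains distributed as $\nu_\Gm$ use the same power as $\Gm$. They carry the same information about the amplitudes, and at least as much about the support.

\subsection{The effect of sampling}

\begin{lemma}\label{lem:epi}
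Let $\wv\in\mathbb C^n$ have finite second moments and be independent of $(\Am,\zv)$. For $0<\eta<1$,
\begin{equation}
I(\wv;\Am\wv+\zv|\Am)\le I(\wv;\sqrt\eta\,\wv+\zv)+n\,d(p\|\eta).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For a scalar $w$, put $j(s)=I(w;\sqrt s\,w+z)$. Apply the entropy power inequality to $\sqrt\eta\,(w+z)+\sqrt{1-\eta}\,z'$, where $z'$ is an independent copy of $z$. Together with concavity of the logarithm, it gives
\[
j(\eta)\ge\log\big(\eta e^{j(1)}+1-\eta\big)\ge p\,j(1)-d(p\|\eta).
\]
Now replace the sampled observations by the Gaussian ones, one coordinate at a time. At step $a$, apply the scalar inequality to the law of $w_a$ given the current observations of the other coordinates. By the chain rule, each step loses at most $d(p\|\eta)$.
\end{IEEEproof}

All extrema over $\eta$ below are taken on $(0,1)$. We will often use the identity
\begin{equation}\label{dprime}
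\eta\,\frac{\partial}{\partial\eta}d(p\|\eta)=-\frac{p-\eta}{1-\eta}.
\end{equation}

\begin{lemma}\label{lem:haar}
Let $\Tm=\diag(\sqrt{\gamma_1},\dots,\sqrt{\gamma_n})$, where the $\gamma_i$ are bounded uniformly in $n$ and their empirical distribution converges weakly to $\nu$. Then
\begin{equation}\label{replica}
\lim_{n\to\infty}\frac1nI(\vv;\yv|\Am,\Um)=\min_\eta\Pi_\nu(\eta),\qquad
\Pi_\nu(\eta)=\int\Is(\eta\gamma)\,d\nu(\gamma)+d(p\|\eta).
\end{equation}
If $\eta_*$ is the smallest minimizer, the least error rate has upper limit at most $\int\es(\eta_*\gamma)\,d\nu(\gamma)$. Formula \eqref{replica} also holds for $q=1$, with $\Is(s)=\log(1+s)$.
\end{lemma}

\begin{IEEEproof}See Appendix \ref{app:haar}.\end{IEEEproof}

\subsection{The optimal precoder}

The counterpart of $\Pi_\nu$ for a known support is
\begin{equation}
\pi_\nu(\eta)=q\int\log(1+\eta\gamma)\,d\nu(\gamma)+d(p\|\eta).
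\end{equation}

\begin{theorem}\label{th:main}
For all $p$, $q$ and $\Pc$, the limit \eqref{Istar} exists and
\begin{equation}\label{main}
\Ic^*(p,\Pc)=\max_\nu\Big\{\min_\eta\Pi_\nu(\eta)-\min_\eta\pi_\nu(\eta)\Big\}.
\end{equation}
The maximum is over probability measures on $[0,\infty)$ with mean at most $\Pc$. A sequence of diagonal precoders attains $\Ic^*$.
\end{theorem}

\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

By \eqref{scalarI}, an equivalent statement is $\Ec^*=\min_\nu\Ec(\nu)$, where
\begin{equation}\label{equiv}
\Ec(\nu)=\max_\eta\Big\{\int\Hs(\eta\gamma)\,d\nu(\gamma)-\pi_\nu(\eta)+\min_{\eta'}\pi_\nu(\eta')\Big\}.
\end{equation}
The maximizers in \eqref{equiv} are the minimizers of $\Pi_\nu$.

\section{Bounds for Arbitrary Sensing Matrices}\label{sec:all}

On average, $\Am\Um\Tm$ has $pn$ nonzero rows, each of squared norm at most $\Pc$. We now allow any matrix with these resources. Sparse, spatially coupled and deterministic Fourier designs are all included.

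\begin{theorem}\label{th:all}
Let $\Gm$ be an $m\times n$ matrix with $p=m/n<1$ and $\tr\Gm^\dagger\Gm\le m\Pc$. Let $D_\Gm$ be the least error rate achievable from $\Gm\vv+\zv$. For $\delta>0$,
\begin{align}
\frac1nI(\bv;\Gm\vv+\zv)&\le\Ic^*\Big(p+\delta,\ \frac p\delta\,\Pc\Big)&&\text{if }p+\delta<1,\label{allI}\\
D_\Gm&\ge D^*\Big(p+2\delta,\ e^{h(D_\Gm)/\delta}\,\frac p\delta\,\Pc\Big)&&\text{if }p+2\delta<1.\label{allD}
\end{align}
\end{theorem}

The choice $\delta=p/10$ in \eqref{allI} gives the gap of $10\%$ and $10$ dB whenever $1.1p<1$, uniformly in $n$, $q$ and the SNR. The exponential factor in \eqref{allD} is at most $e$ once $h(D_\Gm)\le\delta$.

The proof uses a constraint that the number of rows places on $\nu_\Gm$. For a probability measure $\mu$ on $[0,\infty)$ and $0<\lambda\le1$, put
\begin{equation}\label{Lambda}
\Lambda_p(\mu,\lambda)=\int\Big[\Hs(\lambda s)+q\log\frac{1+s}{1+\lambda s}\Big]d\mu(s)-p\log\frac1\lambda .
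\end{equation}

\begin{lemma}\label{lem:rows}
If $\Gm$ has $m=pn$ rows, then $\Lambda_p(\nu_\Gm,\lambda)\le\frac1nH(\bv|\Gm\vv+\zv)$ for all $0<\lambda\le1$.
\end{lemma}

\begin{IEEEproof}
Let $\yv_\lambda=\sqrt\lambda\,\Gm\vv+\zv$. The minimum mean-square error (MMSE) of $\Gm\vv$ given $\yv_\lambda$ is at most $m/\lambda$. The I-MMSE relation \cite{GSV} therefore gives $I(\vv;\yv_1)-I(\vv;\yv_\lambda)\le m\log(1/\lambda)$. Since $I(\vv;\yv_\lambda)=I(\bv;\yv_\lambda)+I(\vv;\yv_\lambda|\bv)$,
\[
H(\bv|\yv_1)\ge H(\bv|\yv_\lambda)+I(\vv;\yv_1|\bv)-I(\vv;\yv_\lambda|\bv)-m\log\frac1\lambda .
\]
Apply Theorem \ref{th:spectral} to $\Gm$ and to $\sqrt\lambda\,\Gm$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:all}]
Let $s\sim\nu_\Gm$, so that $\EE[s]\le p\Pc$. By \eqref{dprime}, for $\delta<p'<1$ and $\lambda\le1$,
\begin{equation}\label{dgap}
d(p'\|\lambda\delta)-d(p'\|\delta)\ge(p'-\delta)\log\frac1\lambda .
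\end{equation}

For \eqref{allI}, use the rate $p'=p+\delta$ and let $\nu$ be the law of $s/\delta$. If $\eta\ge\delta$, the expression in braces in \eqref{equiv} is at most $\int\Hs\,d\nu_\Gm=\Lambda_p(\nu_\Gm,1)$. If $\eta=\lambda\delta$ with $\lambda<1$, it is at most $\Lambda_p(\nu_\Gm,\lambda)$, by \eqref{dgap} and $\min\pi_\nu\le\pi_\nu(\delta)$. Lemma \ref{lem:rows} now gives $\Ec(\nu)\le\frac1nH(\bv|\Gm\vv+\zv)$, as required.

For \eqref{allD}, use $p'=p+2\delta$. Put $K=e^{h(D_\Gm)/\delta}$ and let $\nu$ be the law of $Ks/\delta$. Lemma \ref{lem:rows} for $\sqrt K\,\Gm$, together with \eqref{scalarI} and Fano's inequality, gives
\[
\EE\big[\Is(Ks)-\Is(\lambda Ks)\big]-p\log\frac1\lambda\le\frac1nH(\bv|\sqrt K\,\Gm\vv+\zv)\le h(D_\Gm).
\]
By \eqref{dgap}, $\Pi_\nu(\lambda\delta)-\Pi_\nu(\delta)\ge\delta\log(1/\lambda)-h(D_\Gm)$, which is positive for $\lambda<1/K$. Hence $\eta_*\ge\delta/K$. By Lemma \ref{lem:haar} and Theorem \ref{th:spectral}, the diagonal precoder with power distribution $\nu$ has asymptotic error rate at most $\int\es\,d\nu_\Gm\le D_\Gm$.
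\end{IEEEproof}

\section{High-SNR Regime}\label{sec:high}

In this section $p=q+\epsilon<1$ with $\epsilon\ge0$, and $\Pc\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $q$.

\subsection{The critical exponent}

Define $\beta=\beta(q)\in(0,1)$ by the Mellin equation
\begin{equation}\label{beta}
\beta\int_0^\infty\Hs(s)\,s^{\beta-1}ds=\frac{q\,\pi}{\sin\pi\beta}.
\end{equation}
Lemma \ref{lem:scalar} below shows that it has exactly one solution.

\begin{theorem}\label{th:exp}
\begin{enumerate}
\item At the critical sampling rate,
\begin{equation}
c\,\Pc^{-\beta/(1+\beta)}\le\Ec^*(q,\Pc)\le C\,\Pc^{-\beta/(1+\beta)}.
\end{equation}
\item Let $\Pc\to\infty$ with $\log(1/\epsilon)/\log\Pc\to\alpha\in[0,\infty]$, where $\epsilon=0$ corresponds to $\alpha=\infty$. Then
\begin{equation}\label{exponent}
\lim\frac{\log(1/D^*)}{\log\Pc}=\lim\frac{\log(1/\Ec^*)}{\log\Pc}
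=\max\Big\{1-\frac\alpha\beta,\ \frac\beta{1+\beta}\Big\}.
\end{equation}
\item Every matrix $\Gm$ as in Theorem \ref{th:all} satisfies $h(D_\Gm)+\epsilon\ge c\,\Pc^{-\beta}$.
\end{enumerate}
\end{theorem}

For example, an error rate of $\epsilon$ at sampling rate $q+\epsilon$ requires an SNR of $\epsilon^{-1-1/\beta+o(1)}$ with the best precoder. No matrix achieves it below $\epsilon^{-1/\beta+o(1)}$. Without precoding, the SNR must be at least $e^{c/\epsilon}$ for small $\epsilon$; see \eqref{noprec}.

Both directions of the proof use the functions
\begin{equation}
\phi(s)=s\,\Is'(s),\qquad
\Psi(s)=\int_0^1\Big[\frac q{1+\lambda s}-\beta\,\Hs(\lambda s)\Big]\lambda^{\beta-1}d\lambda .
\end{equation}
Since $\Is'(s)$ is the MMSE of the scalar channel, $0\le\phi\le1$.

\begin{lemma}\label{lem:scalar}
Equation \eqref{beta} has a unique solution in $(0,1)$, and $\beta\le q/h(q)$. For all $s\ge0$,
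\begin{gather}
\Hs(s)\ge\frac q{1+s},\qquad c\,\frac{\log^2(2+s)}{1+s}\le\Hs(s)\le C\,\frac{\log^2(2+s)}{1+s},\label{Hbounds}\\
0\le\Psi(s)\le C\,\Hs(s),\qquad\int_0^1\phi(\lambda s)\,\beta\lambda^{\beta-1}d\lambda\le q.\label{Psibounds}
\end{gather}
\end{lemma}

\begin{IEEEproof}See Appendix \ref{app:scalar}.\end{IEEEproof}

\subsection{Converse}

\begin{lemma}\label{lem:mellin}
Suppose that $\mu$ has mean $\bar s$ and that $\Lambda_p(\mu,\lambda)\le E$ for all $0<\lambda\le1$. Then, for $0<\kappa\le1$,
\begin{equation}
\frac E\kappa+\epsilon\Big(1+\log\frac1\kappa\Big)\ge c\,(1+\kappa\bar s)^{-\beta}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Taking $\lambda=1$ gives $0<\int\Hs\,d\mu\le E$. We can rewrite \eqref{Lambda} as
\begin{equation}\label{Lambda2}
\Lambda_p(\mu,\lambda)=\int\Big[\Hs(\lambda s)-\int_\lambda^1\frac q{1+rs}\,\frac{dr}r\Big]d\mu(s)-\epsilon\log\frac1\lambda .
\end{equation}

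First let $\kappa=1$. By \eqref{Lambda} and Jensen's inequality, $\Lambda_p(\mu,\lambda)\le h(q)+q\log(\lambda(1+\bar s))$. This is at most $-1$ for $\lambda\le\lambda_0=e^{-(1+h(q))/q}/(1+\bar s)$. Therefore
\[
E\ge\Lambda_p(\mu,\lambda)+1\{\lambda\le\lambda_0\},\qquad0<\lambda\le1 .
\]
Integrate against $\beta\lambda^{\beta-1}d\lambda$. By \eqref{Lambda2} and Fubini's theorem,
\[
E\ge-\int\Psi\,d\mu-\frac\epsilon\beta+\lambda_0^\beta .
\]
Since $\int\Psi\,d\mu\le CE$ by \eqref{Psibounds}, the claim follows.

For general $\kappa$, let $\mu_\kappa$ be the law of $\kappa s$. By \eqref{Lambda2},
\[
\Lambda_p(\mu_\kappa,\lambda)=\Lambda_p(\mu,\kappa\lambda)+\int\!\!\int_\kappa^1\frac q{1+rs}\,\frac{dr}r\,d\mu(s)+\epsilon\log\frac1\kappa .
\]
For $r\le1$ we have $q/(1+rs)\le\Hs(s)/r$, so the double integral is at most $(1/\kappa-1)E$. Apply the first case to $\mu_\kappa$, with $E/\kappa+\epsilon\log(1/\kappa)$ in place of $E$.
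\end{IEEEproof}

Part 3 of Theorem \ref{th:exp} follows from Lemma \ref{lem:rows}, Lemma \ref{lem:mellin} with $\kappa=1$, and Fano's inequality.

For parts 1 and 2, let $\nu$ be optimal in Theorem \ref{th:main}. Let $\eta_0$ minimize $\pi_\nu$, and let $\mu$ be the law of $\eta_0\gamma$ for $\gamma\sim\nu$. We have $d(p\|\lambda\eta_0)-d(p\|\eta_0)\le p\log(1/\lambda)$, so the choice $\eta=\lambda\eta_0$ in \eqref{equiv} gives
\begin{equation}\label{LP}
\Lambda_p(\mu,\lambda)\le\Ec(\nu)=\Ec^*,\qquad0<\lambda\le1 .
\end{equation}
Put $x=\int\frac q{1+s}\,d\mu$. By Jensen's inequality, \eqref{Hbounds} and \eqref{LP}, we have $q/(1+\Pc)\le x\le\Ec^*$. Stationarity of $\pi_\nu$ at $\eta_0$ reads $q-x=(p-\eta_0)/(1-\eta_0)$. Hence
\[
\eta_0=\frac{\epsilon+x}{1-q+x}\le2(\epsilon+\Ec^*),\qquad\bar s\le2(\epsilon+\Ec^*)\Pc .
\]
Lemma \ref{lem:mellin} with $\kappa=\Ec^*/(\Ec^*+\epsilon)$ now yields
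\begin{equation}\label{conv}
(\Ec^*+\epsilon)\Big(2+\log\frac{\Ec^*+\epsilon}{\Ec^*}\Big)\ge c\,(1+2\Ec^*\Pc)^{-\beta}.
\end{equation}
For $\epsilon=0$ this is the lower bound in part 1. For part 2, suppose that $\Ec^*=\Pc^{-t+o(1)}$ along a subsequence. Then $0\le t\le1$, and \eqref{conv} gives $\min\{t,\alpha\}\le\beta(1-t)$. Thus $t$ is at most the right side of \eqref{exponent}. The same bound holds for the exponent of $D^*$, because $\Ec^*\le h(D^*)$.

The first inequality in \eqref{LP} holds for every $\nu$, so it also bounds the performance without precoding. In that case $\mu$ is a point mass at some $s\le\Pc$. By \eqref{Hbounds}, we can fix $u\ge1$ with $\Hs(u)>q/u$. Taking $\lambda=\min\{1,u/s\}$ in \eqref{Lambda2} gives, for uniform power,
\begin{equation}\label{noprec}
\Ec(\nu)\ge\Hs(u)-\frac qu-\epsilon\log\Pc .
\end{equation}

\subsection{Achievability}

Say that a compactly supported $\nu$ with mean at most $\Pc$ has \emph{margin} $\sigma>0$ if
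\[
\int\phi(\eta\gamma)\,d\nu(\gamma)\le p-\sigma\qquad\text{for all }0<\eta\le1 .
\]
By \eqref{dprime}, a minimizer of $\Pi_\nu$ satisfies $\int\phi(\eta\gamma)\,d\nu=(p-\eta)/(1-\eta)$. A margin $\sigma$ therefore forces $\eta\ge\sigma$. Using \eqref{equiv}, Lemma \ref{lem:haar} and $\es\le\Hs$, we obtain
\begin{equation}\label{ach}
\max\{\Ec^*,D^*\}\le\int\Hs(\sigma\gamma)\,d\nu(\gamma).
\end{equation}
Let $W$ be uniform on $[0,1]$. By \eqref{Psibounds}, $\EE[\phi(sW^{1/\beta})]\le q$ for every $s$. We use two modifications of the power profile $\Pc W^{1/\beta}$.

\subsubsection{Switching off a few components}
Let $\gamma=0$ with probability $\delta$, and let $\gamma=\Pc W^{1/\beta}$ otherwise. This gives margin $q\delta$. By \eqref{beta}, the right side of \eqref{ach} is at most
\[
\delta\,h(q)+(q\delta\Pc)^{-\beta}\,\frac{q\,\pi}{\sin\pi\beta}.
\]
With $\delta=\Pc^{-\beta/(1+\beta)}$, this is at most $C\Pc^{-\beta/(1+\beta)}$ for every $\epsilon\ge0$.

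\subsubsection{Raising the weakest components}
For $\epsilon>0$, let $\gamma=\Pc\max\{W,\epsilon/2\}^{1/\beta}$. Since $0\le\phi\le1$, this gives margin $\epsilon/2$. By \eqref{Hbounds}, the right side of \eqref{ach} is at most
\[
\frac{C\log^2(2+\Pc)}{\epsilon\,\Pc}\,\EE\big[\max\{W,\epsilon/2\}^{-1/\beta}\big]
\le C\,\epsilon^{-1/\beta}\,\frac{\log^2(2+\Pc)}{\Pc}.
\]
The two designs give the two terms in \eqref{exponent}. This completes the proof of Theorem \ref{th:exp}.

\subsection{A polynomial-time estimator}

We use the following case of \cite[Theorem 1]{CGOC}. Let $\yv=\mathbf\Phi\uv+\zv$, where $\mathbf\Phi$ is $m\times n$ with iid $\CN(0,1/m)$ entries. Let $\uv$ consist of finitely many independent blocks, block $j$ having $\alpha_jm$ iid Bernoulli-Gaussian entries distributed as $U_j$. Then the $t$-th iterate of AMP with posterior-mean denoisers differs from $\uv+\sqrt{\tau_t}\,\zv'$ by a vector whose norm has bounded moments. Here $\zv'\sim\CN(\mathbf 0,\Id)$ is independent of $\uv$, and
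\[
\tau_{t+1}=1+\sum_j\alpha_j\,\mathsf{mmse}\big(U_j\,\big|\,U_j+\sqrt{\tau_t}\,z'_1\big).
\]

The receiver in \eqref{model} can simulate this Gaussian model. Let $\Um_m$ consist of $m$ of the observed rows of $\Um$, with $m/n$ slightly below $p$. Draw an independent matrix $\Mm$ distributed as $(\mathbf\Phi\mathbf\Phi^\dagger)^{1/2}$. Then $\Mm\Um_m$ is distributed as $\mathbf\Phi$, and $\|\Mm\|^2<5/p$ with probability tending to one. Multiply the observations by $\sqrt{p/5}\,\Mm$ and add independent noise to make the noise covariance equal to $\Id$. The result is the Gaussian model with $\uv=\sqrt{p/5}\,\Tm\vv$.

Suppose that $\nu$ has margin $\sigma$. Rounding the powers down to a fine grid, and using $m/n$ in place of $p$, changes the following bounds by arbitrarily little. The recursion becomes
\[
\tau_{t+1}=1+\frac{\tau_t}p\int\phi\Big(\frac{p\gamma}{5\tau_t}\Big)d\nu(\gamma)\le1+\Big(1-\frac\sigma p\Big)\tau_t ,
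\]
so $\limsup_t\tau_t\le p/\sigma$. Thresholding an iterate therefore achieves any error rate above $\int\es(\sigma\gamma/5)\,d\nu$, after a number of iterations that does not depend on $n$. This changes only the constants in the two designs above. Hence AMP attains the exponent \eqref{exponent}.

\section{Conclusion}

For randomly sampled Haar measurements, the search for the most informative precoder reduces exactly to a search over distributions of power. The gain over uniform power can be very large. The error floor at $p=q$ disappears, and the SNR needed to work within $\epsilon$ of the threshold drops from exponential to polynomial in $1/\epsilon$. Theorem \ref{th:all} limits what any further structure in the sensing matrix can add.

Two questions remain open. At finite SNR we have an exact formula for $\Ic^*$, but only bounds on $D^*$. For unrestricted matrices at $p=q$, we have shown only that the best exponent lies between $\beta/(1+\beta)$ and $\beta$. The ratio of these two values is at most $1+q/h(q)$.

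\appendices

\section{Proof of Theorem \ref{th:spectral}}\label{app:spectral}

\emph{Concavity.} We first show that $\es$ and $\Hs$ are concave nondecreasing functions of $a=1/(1+s)$. In the scalar channel, $|Y|^2$ is sufficient for $b_1$. Its density is $e^{-u}$ if $b_1=0$ and $ae^{-au}$ if $b_1=1$. The likelihood ratio is monotone, so for weights $w_0,w_1\ge0$,
\begin{equation}\label{test}
\int_0^\infty\min\{w_0e^{-u},\,w_1ae^{-au}\}\,du=\inf_{\tau\ge0}\big[w_0e^{-\tau}+w_1(1-e^{-a\tau})\big].
\end{equation}
The right side is an infimum of concave nondecreasing functions of $a$. The weights $(1-q,q)$ give $\es$. Next, direct integration shows that
\[
(x+y)\,h\Big(\frac y{x+y}\Big)=\int_0^1\frac{\min\{tx,(1-t)y\}}{t(1-t)}\,dt .
\]
Take $x=(1-q)e^{-u}$ and $y=qae^{-au}$, and integrate over $u$. This expresses $\Hs$ as a positive mixture of the functions \eqref{test}, which proves the claim.

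\emph{Reduction to the spectrum.} Let $\gv_i$ be column $i$ of $\Gm$, and reveal $\bv_{-i}=(b_j)_{j\ne i}$. The rest of $\yv$ is then Gaussian noise with covariance $\Id+\Gm_{S\setminus i}\Gm_{S\setminus i}^\dagger$. After whitening and matched filtering, $v_i$ is seen through the scalar channel with
\[
s_i=\gv_i^\dagger\big(\Id+\Gm_{S\setminus i}\Gm_{S\setminus i}^\dagger\big)^{-1}\gv_i .
\]
Consequently,
\[
H(\bv|\yv)\ge\sum_iH(b_i|\yv,\bv_{-i})=\sum_i\EE[\Hs(s_i)],\qquad\PP[\widehat b_i\ne b_i]\ge\EE[\es(s_i)].
\]
Put $\Cm_S=(\Id+\Gm_S^\dagger\Gm_S)^{-1}$. For $i\in S$, the Schur complement formula gives $[\Cm_S]_{ii}=1/(1+s_i)$. Let $\rho$ denote either $\Hs$ or $\es$, viewed as a function of $a$. Since $s_i$ is independent of $b_i$,
\[
\sum_{i=1}^n\EE\Big[\rho\Big(\frac1{1+s_i}\Big)\Big]
=\frac1q\,\EE\sum_{i\in S}\rho\big([\Cm_S]_{ii}\big)
\ge\frac1q\,\EE\big[\tr\rho(\Cm_S)\big]
=n\int\rho\Big(\frac1{1+s}\Big)d\nu_\Gm(s).
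\]
The inequality is Jensen's, applied to the spectral measure of $\Cm_S$ at each coordinate vector. This proves \eqref{spectral1}.

Finally, $I(\vv;\yv|\bv)=\EE\log\det(\Id+\Gm_S^\dagger\Gm_S)$. Adding $I(\bv;\yv)=nh(q)-H(\bv|\yv)$ and using \eqref{scalarI} gives \eqref{spectral2}.

\section{Proof of Lemma \ref{lem:haar}}\label{app:haar}

Put $\uv=\Tm\vv$, $\wv=\Um\uv$ and $J(t)=\int\Is(t\gamma)\,d\nu(\gamma)$. The upper bound in \eqref{replica} follows from Lemma \ref{lem:epi}. The rows of $\Um$ are exchangeable, and each contributes $O(1)$ information. We may therefore let $\Am$ select the first $m$ coordinates, where $m/n\to p$.

For $\theta,t\ge0$, define
\[
f_n(\theta,t)=\frac1nI\big(\wv;\sqrt\theta\,\Am\wv+\zv,\ \sqrt t\,\wv+\zv'\,\big|\,\Um\big),\qquad
g(\theta,t)=\min_\eta\big[J(t+\eta\theta)+d(p\|\eta)\big].
\]
Let $\Cm$ and $\widetilde\Cm$ be the posterior covariance and pseudo-covariance of $\wv$. The information depends on the channel only through its precision matrix $\Rm=\theta\Am+t\Id$. Along a perturbation $\dot\Rm$, the derivative formulas of \cite{GSV,PP} read, in complex notation,
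\begin{equation}\label{deriv}
\dot I=\tr(\dot\Rm\,\EE\Cm),\qquad
(\EE\Cm)^{\boldsymbol\cdot}=-\EE\big[\Cm\dot\Rm\Cm+\widetilde\Cm\dot\Rm^{\mathsf T}\widetilde\Cm^\dagger\big].
\end{equation}
In particular, the $f_n$ are concave and uniformly Lipschitz. Let $f$ be a locally uniform subsequential limit. Then $f(0,t)=J(t)=g(0,t)$, and the partial derivatives of $f_n$ converge wherever those of $f$ exist. We show that $f\ge g$ for $\theta<2$.

Let $M_1$ and $M_0$ be the averages of $C_{aa}$ over $a\le m$ and over $a>m$, respectively. Their moments are bounded uniformly in $n$, and
\begin{equation}\label{grad}
\partial_\theta f_n=\frac mn\EE M_1,\qquad\partial_tf_n=\frac mn\EE M_1+\frac{n-m}n\EE M_0 .
\end{equation}

\emph{Step 1: rotation invariance.} Fix $a\le m<b$ and $|\omega|=1$. Conjugating $\Rm$ by a rotation in the $(a,b)$ plane does not change the information, because $\Um$ is Haar. At angle zero,
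\[
\dot\Rm=\theta(\omega\,\ev_a\ev_b^\dagger+\bar\omega\,\ev_b\ev_a^\dagger),\qquad
\ddot\Rm=2\theta(\ev_b\ev_b^\dagger-\ev_a\ev_a^\dagger).
\]
Compute the second derivative from \eqref{deriv}, set it to zero, and average over $\omega\in\{1,\sqrt{-1}\}$. For $\theta>0$ the result is
\[
\EE[C_{bb}-C_{aa}]=\theta\,\EE\big[C_{aa}C_{bb}+|\widetilde C_{ab}|^2\big].
\]
It holds at $t=0$ as well, by continuity. Averaging over $a$ and $b$ gives
\begin{equation}\label{ward}
\EE M_0-\EE M_1=\theta\,\EE[M_0M_1]+\theta\,r_n,\qquad
r_n=\frac1{m(n-m)}\sum_{a\le m<b}\EE|\widetilde C_{ab}|^2 .
\end{equation}
By \eqref{deriv}, $m(n-m)r_n\le-\partial_\theta\EE\tr\Cm$. Hence $\int_0^\infty r_n\,d\theta=O(1/n)$ for each $t\ge0$.

\emph{Step 2: concentration.} Write the two observations together as $\yv=\Mm\uv+\zv$, and put
\[
L=\log\EE_{\uv'}\exp\big(-\|\yv-\Mm\uv'\|^2\big),
\]
where $\uv'$ is an independent copy of $\uv$. We claim that $L$ has variance $O(n\log n)$. It suffices to bound the expected conditional variances in $\zv$, $\Um$ and $\uv$ separately.

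The gradients of $L$ are posterior averages, and a posterior sample has the same law as $\uv$. Thus $\EE\|\nabla_\zv L\|^2=O(n)$ and $\EE\|\nabla_\Um L\|^2=O(n^2)$. The Poincar\'e constant is $O(1)$ for the Gaussian measure and $O(1/n)$ for the unitary group \cite[Chapter 5]{Meckes}. These two contributions are therefore $O(n)$. As a function of $\uv$, $L$ is the difference of the convex functions $L+\|\yv\|^2$ and $\|\yv\|^2$. For either of them, say $F$, the one-sided Efron--Stein inequality bounds the contribution by
\[
\EE\big[\max_i|u_i-u_i'|^2\,\|\nabla_\uv F\|^2\big]=O(n\log n).
\]

Now add an independent observation $\yv''=\sqrt\delta\,\Am\wv+\zv''$, and define $L_+$ in the same way for the enlarged observation. The random variable $Z=\EE[L-L_+|\yv,\Um]-n$ is the mutual information between $\wv$ and $\yv''$ under the posterior given $(\yv,\Um)$. Hence $Z\le\delta mM_1$. Its mean is $n[f_n(\theta+\delta,t)-f_n(\theta,t)]$ and its variance is $O(n\log n)$. It follows that
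\[
\frac mn\,\EE|M_1-\EE M_1|\le2\Big[\partial_\theta f_n(\theta,t)-\frac{f_n(\theta+\delta,t)-f_n(\theta,t)}\delta\Big]+o(1).
\]
Let $n\to\infty$ and then $\delta\to0$. Wherever $\partial_\theta f$ exists, $M_1$ concentrates, and so its covariance with $M_0$ vanishes. For each $t\ge0$, \eqref{ward} then gives, along a further subsequence and for almost every $\theta$,
\begin{equation}\label{ward2}
\EE M_0\,(1-\theta\,\EE M_1)-\EE M_1\to0 .
\end{equation}

\emph{Step 3: comparison.} Let $\psi:[0,\infty)\to[0,p)$ be the inverse of the increasing convex function
\[
x\mapsto x+(1-p)\frac x{p-x}.
\]
Put $\Ks(\theta,\chi)=\psi(\theta\chi)/\theta$, with $\Ks(0,\chi)=p\chi$. This function is continuous. In $\chi$ it is concave, nondecreasing and $1$-Lipschitz. By \eqref{grad} and \eqref{ward2},
\begin{equation}\label{HJ}
\partial_\theta f=\Ks(\theta,\partial_tf)
\end{equation}
almost everywhere. The gradient of a concave function is continuous on the set where it exists, so \eqref{HJ} holds at every interior point of differentiability.

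The concave Lipschitz function $g$ satisfies the same equation almost everywhere. Indeed, at a point of differentiability let $\eta$ be a minimizer, and put $\chi=J'(t+\eta\theta)$. Then $\partial_tg=\chi$ and $\partial_\theta g=\eta\chi$. By \eqref{dprime},
\begin{equation}\label{gprime}
\theta\,\partial_\theta g=\theta\eta\chi=\frac{p-\eta}{1-\eta},
\end{equation}
and substitution shows that $\psi^{-1}$ maps this number to $\theta\chi$.

Let $g_\zeta$ be a smooth mollification of $g$ at scale $\zeta$, using shifts into the positive quadrant. By Jensen's inequality, $\partial_\theta g_\zeta\le\Ks(\theta,\partial_tg_\zeta)+o(1)$ as $\zeta\to0$, uniformly for $\theta\le2$. Since $|f-g|=O(\theta)$, the function
\[
f-g_\zeta+\frac{8\delta}{2-\theta}+\delta\Big(t+\frac1t\Big)
\]
attains its minimum on $[0,2)\times(0,\infty)$ for each $\delta>0$. Suppose that a minimum has $\theta>0$. There the concave function $f$ is touched from below by a smooth function, so it is differentiable. Moreover,
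\[
\partial_\theta f\le\partial_\theta g_\zeta-2\delta,\qquad\partial_tf\ge\partial_tg_\zeta-\delta .
\]
For small $\zeta$ this contradicts \eqref{HJ}. The minimum therefore lies at $\theta=0$, where $f=g$. Letting $\zeta\to0$ and then $\delta\to0$ gives $f\ge g$. Together with Lemma \ref{lem:epi}, this shows that $f(\theta,0)=g(\theta,0)$ for $\theta<2$, which proves \eqref{replica}.

\emph{Step 4: the error rate.} Set $t=0$. By \eqref{grad}, \eqref{ward2} and \eqref{gprime}, for almost every $\theta<1$ we have $\theta\,\EE M_0\to(p-\eta)/((1-p)\eta)$ along the subsequence, where $\eta$ is a minimizer in $g(\theta,0)$. The quantity $\EE M_0$ is nonincreasing in $\theta$. As $\theta\uparrow1$, the minimizers accumulate at minimizers of $\Pi_\nu$. The original subsequence was arbitrary, so at $\theta=1$,
\begin{equation}\label{M0}
\limsup_{n\to\infty}\EE M_0\le\frac{p-\eta_*}{(1-p)\eta_*}.
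\end{equation}

Fix any sequence of indices $i=i(n)$, and let $\gv$ be column $i$ of the observed rows of $\Um$. Then $\|\gv\|^2\to p$ in probability. Rotate the observations so that $\gv$ points along the first axis. The first observation becomes
\[
\|\gv\|\,u_i+\sqrt{1-\|\gv\|^2}\;\cv^\dagger\uv_{-i}+z,
\]
and the other $m-1$ observations do not involve $u_i$. By invariance, their rows and $\cv^\dagger$ together form $m$ rows of a Haar matrix of size $n-1$.

Hold out $r$ of those $m-1$ observations, where $r\to\infty$ slowly. Use the rest to form the posterior mean of $\uv_{-i}$. Let $\xi$ be its squared error per dimension in the orthogonal complement of the rows used. The bound \eqref{M0} applies to $\EE\xi$.

The held-out rows and $\cv^\dagger$ form a uniformly random orthonormal system in that complement. Given $\xi$, their inner products with the error are asymptotically iid $\CN(0,\xi)$, and they are independent of $v_i$. The held-out residuals therefore estimate $\xi$ consistently. After subtracting the prediction, the first observation is asymptotically the scalar channel with gain $p\gamma_i/(1+(1-p)\xi)$. A threshold test has error probability
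\[
\EE\Big[\es\Big(\frac{p\gamma_i}{1+(1-p)\xi}\Big)\Big]+o(1).
\]
By Appendix \ref{app:spectral}, the integrand is concave and nondecreasing in $\xi$. Jensen's inequality and \eqref{M0} bound this expression by $\es(\eta_*\gamma_i)+o(1)$. The sequence $i(n)$ was arbitrary, so the bound is uniform in $i$. Averaging over $i$ completes the proof.

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $\Fc(\nu)$ denote the expression in braces in \eqref{main}. As in \cite{TCVS}, we use
\begin{equation}\label{split}
I(\bv;\yv|\Am,\Um)=I(\vv;\yv|\Am,\Um)-I(\vv;\yv|\Am,\Um,\bv).
\end{equation}

\emph{Converse.} Take any sequence of admissible precoders. The measures $\nu_\Tm$ have mean at most $\Pc$. Every subsequence therefore has a further subsequence along which they converge weakly to some $\nu$ with mean at most $\Pc$. Integrals of continuous functions of sublinear growth converge as well.

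Apply Lemma \ref{lem:epi} to $\wv=\Um\Tm\vv$ given $\Um$, and then Theorem \ref{th:spectral} to $\sqrt\eta\,\Tm$. For every $\eta$,
\[
\frac1nI(\vv;\yv|\Am,\Um)\le\frac1nI(\vv;\sqrt\eta\,\Tm\vv+\zv)+d(p\|\eta)\le\Pi_{\nu_\Tm}(\eta)\to\Pi_\nu(\eta).
\]

For the second term of \eqref{split}, consider the empirical spectral distribution of $\Tm\diag(\bv)\Tm^\dagger$. Its mean is $(1-q)\delta_0+q\nu_\Tm$, where $\delta_0$ is the unit mass at zero. Changing one $b_i$ is a rank-one perturbation, which moves the distribution function by at most $1/n$. By McDiarmid's inequality and the Borel--Cantelli lemma, the distribution converges almost surely to $(1-q)\delta_0+q\nu$.

Given $\bv$, the vector $\Tm\vv$ is Gaussian. By Haar invariance its covariance may be taken diagonal. Truncating the eigenvalues at a level $K$ can only reduce the information. Lemma \ref{lem:haar} for Gaussian inputs and Fatou's lemma give
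\[
\liminf\frac1nI(\vv;\yv|\Am,\Um,\bv)\ge\min_\eta\Big[q\int\log\big(1+\eta\min\{\gamma,K\}\big)d\nu(\gamma)+d(p\|\eta)\Big].
\]
As $K\to\infty$, the bracket converges to $\pi_\nu(\eta)$ uniformly in $\eta$. Along the subsequence, the upper limit of $\frac1nI(\bv;\yv|\Am,\Um)$ is thus at most $\Fc(\nu)$.

\emph{Achievability.} Suppose first that $\nu$ has finite support. Give power $\gamma$ to $\lfloor n\nu(\{\gamma\})\rfloor$ components for each atom $\gamma$, and power zero to the rest. By Lemma \ref{lem:haar}, the first term of \eqref{split}, divided by $n$, tends to $\min\Pi_\nu$. Given $\bv$, the input is Gaussian with variances $\gamma_ib_i$, whose empirical distribution converges almost surely to $(1-q)\delta_0+q\nu$. By Lemma \ref{lem:haar} and dominated convergence, the second term, divided by $n$, tends to $\min\pi_\nu$. Hence $\Fc(\nu)$ is achieved.

For general $\nu$, truncate $\gamma$ and round it down to a fine grid. The functions $\Is(s)$ and $q\log(1+s)$ are $q$-Lipschitz, so $\Fc$ changes by arbitrarily little. Diagonal precoders therefore achieve $\sup_\nu\Fc(\nu)$. Applying the converse to such a sequence shows that the supremum is attained.

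\end{document}
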